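# Network Completion Without a Prior: Recovering Every Cut From Survey Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a network can be completed from random vertex surveys, with no prior and no generative model, so that every cut has nearly its true size. We show that it can. If every edge of a connected $n$-vertex graph has effective resistance at most $1/k$, then $O(n\ln n/(\epsilon\sqrt k))$ surveys suffice to construct, in polynomial time, a simple graph that agrees with the surveys and has the true Laplacian to within a factor $1\pm\epsilon$. With additional logarithmic factors, the same number recovers every cut of any $k$-edge-connected graph. Both bounds are optimal up to logarithmic factors, and the first is optimal up to a constant when $\epsilon$ is a small constant and $k\le n^{0.99}$. No reweighting of the observed edges can achieve this. Our estimator is instead the value of a quadratic game between two groups of respondents.

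## 1 Introduction

A survey of a vertex reveals all of its neighbors. In the network completion task of Hanneke and Xing (2009), a learner surveys $m$ random vertices out of $n$ and then fills in the pairs that no survey touched. Their guarantees count mispredicted pairs, and under that loss a strong prior is unavoidable: nothing can be said about the individual unobserved pairs of a uniformly random graph.

Many uses of a network do not require individual pairs to be right. Degrees, bottlenecks and the conductance of communities are determined by the cuts. Effective resistances and the Laplacian spectrum are stable under multiplicative changes to the Laplacian. We therefore ask for a completion in which all cuts, or all values of the Laplacian form, are correct to within a factor $1\pm\epsilon$. Our answer is that no prior is needed. Up to logarithmic factors, the fraction of vertices that must be surveyed is $1/(\epsilon\sqrt k)$, where $k$ is the size of the smallest cut.

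For independently sampled *edges* the corresponding theory is classical. A sampling rate of order $\ln n/(\epsilon^2k)$ preserves the cuts of a $k$-edge-connected graph (Karger, 1999), and it preserves the Laplacian if all edges have effective resistance at most $1/k$ (Spielman & Srivastava, 2011). For surveys, the closest result we know is that of Klusowski and Wu (2018). They show that rate $1/(\epsilon\sqrt k)$ is sufficient, and in general necessary, to estimate *one* edge count of size $k$. We obtain nearly the same rate for exponentially many counts at once.

Other work on sampled vertices gives guarantees of a different kind. Censor-Hillel et al. (2014) bound the vertex connectivity of the subgraph induced by the sample. Uniformly sampled rows and columns yield approximate cut decompositions, eigenvalues and eigenvectors (Frieze & Kannan, 1999; Swartworth & Woodruff, 2024; Bhattacharjee et al., 2026), but with additive errors on the scale of a dense graph, which can far exceed a small cut. Imputation methods such as that of Sun and Zhang (2026) rely on a statistical model of the edges. We know of no earlier multiplicative guarantee for all cuts from survey samples.

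Two difficulties have to be overcome. The first is that the sample is always unrepresentative of some cuts, such as the cut around the respondents themselves, so no concentration argument for a reweighted sample can succeed. We handle this by letting each respondent evaluate a modified test vector, with the modifications chosen by a game. The second is that the game needs a rough approximation of the Laplacian it is meant to estimate. We obtain one by gradually removing a regularizer, an idea of Li et al. (2013) and Kapralov et al. (2014).

Section 2 fixes notation and Section 3 states the results for graphs. Section 4 analyzes the game for an arbitrary sum of positive semidefinite matrices indexed by pairs. Section 5 derives the learners, and Section 6 concludes. The lower bound is proved in Appendix B.

## 2 Notation

The unknown network is a simple graph $G=(V,E)$ on a known set of $n\ge2$ vertices. The learner surveys a uniformly random set of $m$ vertices. A *completion* is a simple unweighted graph on $V$ that agrees with $G$ on every pair containing a surveyed vertex. Throughout, $\epsilon,\delta\in(0,1/2]$. The letter $C$ denotes universal constants, and $\lesssim$ hides such a constant. Running times count arithmetic operations.

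For a symmetric matrix $A$, write $A[x]=x^\top Ax$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\pm A\preceq B$ for $-B\preceq A\preceq B$.

A graph $F$ with weights $w_{uv}\ge0$ has Laplacian $L_F[x]=\sum_{\{u,v\}}w_{uv}(x_u-x_v)^2$. Its cuts are $c_F(U)=L_F[\mathbf 1_U]$ for $\emptyset\ne U\subsetneq V$. An inequality between cut functions is meant for all such $U$. A pair $uv$ has *effective resistance at most* $1/k$ in $F$ if
$$(x_u-x_v)^2\le L_F[x]/k\quad\text{for all }x.$$
For example, this holds for any edge lying in at least $2k$ triangles. If it holds for all edges of a connected graph, then that graph is $k$-edge-connected.

A *$p$-sample* contains each vertex independently with probability $p$. The learner can simulate independent samples whose rates sum to at most $m/(2n)$. It draws them on a copy of $V$ and maps their union into the surveyed set by a uniformly random injection. By symmetry this reproduces their joint law unless the union has more than $m$ elements. By a Chernoff bound, that has probability at most $e^{-m/6}$.

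## 3 Completion Without a Prior

The learners below are randomized, run in polynomial time, and are given $\epsilon$, $\delta$ and a number $k\in[1,n]$.

**Theorem 1.** *Let $G$ be connected, with every edge of effective resistance at most $1/k$. Suppose*
$$C\,\frac{n\ln(n/\delta)}{\epsilon\sqrt k}\le m\le n.$$
*With probability $\ge1-\delta$, the learner outputs a completion $\hat G$ satisfying*
$$(1-\epsilon)L_G\preceq L_{\hat G}\preceq(1+\epsilon)L_G .$$

For cuts, edge connectivity is enough. It need not even be assumed, because the learner can detect when it is too small.

**Theorem 2.** *Let $G$ be any graph, and suppose*
$$C\,\frac{n\ln n\,\ln(n/\delta)}{\sqrt k}\Big(\frac1\epsilon+\ln n\Big)\le m\le n.$$
*With probability $\ge1-\delta$, the learner outputs either a cut $U$ with $c_G(U)<k$, or a completion $\hat G$ satisfying*
$$(1-\epsilon)c_G\le c_{\hat G}\le(1+\epsilon)c_G .$$

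The next result applies to every learner, including one that only reports a number for each cut.

**Theorem 3.** *Let $k\ge1$ be an integer, $n\ge24k$, $\epsilon\le2^{-8}$, and*
$$m\le2^{-11}\,n\,\min\Big\{1,\ \frac{\max\{1/\epsilon,\ \ln(n/k)\}}{\sqrt k}\Big\}.$$
*For every learner there is a connected $G$, with every edge of effective resistance at most $1/k$, on which with probability $\ge1/4$ some cut is not estimated to within a factor $1\pm\epsilon$.*

Thus, for a fixed $\epsilon\le2^{-8}$, $\delta=1/5$ and $k\le n^{0.99}$, the number of surveys needed in the setting of Theorem 1 is
$$\Theta\big(n\min\{1,\ \ln n/\sqrt k\}\big).$$

Before turning to the proofs, we note why unobserved edges must be invented. Let $G$ be complete, let $S\ne V$ be the surveyed set, and put arbitrary real weights on the observed edges. The weighted degrees of the unsurveyed vertices sum to the weight of the cut $S$. In $G$ these two quantities are $(n-m)(n-1)$ and $(n-m)m$. Hence no weighting preserves all cuts unless $m\ge\frac{1-\epsilon}{1+\epsilon}(n-1)$.

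## 4 Estimating a Sum of Matrices From Survey Samples

Let $X_{uv}=X_{vu}$, for $u,v\in V$, be positive semidefinite $d\times d$ matrices. A survey of $u$ reveals $X_{uv}$ for all $v$. Put
$$Y_u=\sum_vX_{uv},\qquad L=\sum_uY_u .$$
We estimate $L$ from independent $p$-samples $S$ and $T$. Write $a_u=\mathbf 1[u\in S]/p$ and $b_v=\mathbf 1[v\in T]/p$. For a confidence parameter $\ell\ge1$, let
$$\theta=\frac p\ell,\qquad \eta=\frac{\ell}{p\sqrt k}.$$
The estimator is given in Figure 1. At $f=g=0$, the quantity $q$ is a two-sample form of the inclusion–exclusion estimator of Klusowski and Wu (2018).

> Input: the surveys of $S$ and $T$, and a matrix $M'\succ0$.
>
> For $x\in\mathbb R^d$ and families $f=(f_u)_{u\in S}$, $g=(g_v)_{v\in T}$ of vectors in $\mathbb R^d$, let
> $$q(f,g)=\sum_ua_uY_u[x-f_u]+\sum_vb_vY_v[x-g_v]-\sum_{u,v}a_ub_vX_{uv}[x-f_u-g_v],$$
> $$\pi'_S(f)=\sum_ua_u\big(Y_u[x-f_u]+\theta M'[f_u]\big),\qquad \pi'_T(g)=\sum_vb_v\big(Y_v[x-g_v]+\theta M'[g_v]\big).$$
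> Output $\hat L[x]=\min_f\max_g\big\{q(f,g)+5\eta\,\pi'_S(f)-5\eta\,\pi'_T(g)\big\}$.

Figure 1: A game whose value estimates $L[x]$.

**Theorem 4.** *Fix $M\succ0$ with $L\preceq M$ and $X_{uv}\preceq M/k$ for all $u,v$, and suppose $\eta\le1$. With probability $\ge1-24nd\,e^{-\ell}$, the following holds simultaneously for all $M'$ with $M\preceq M'\preceq4M$. The function $\hat L$ in Figure 1 is a quadratic form, computable by solving a linear system, and*
$$\pm(\hat L-L)\preceq C_0\,\eta\,M,$$
*where $C_0$ is a universal constant.*

The construction is invariant under changes of basis, so in the proof we take $M=I$. Let $\pi_S,\pi_T$ denote the penalties with $I$ in place of $M'$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $\Xi_i$ be independent mean-zero $d_1\times d_2$ matrices with $\|\Xi_i\|\le R$. Suppose both $\|\sum\mathbb E\,\Xi_i\Xi_i^\top\|$ and $\|\sum\mathbb E\,\Xi_i^\top\Xi_i\|$ are at most $\sigma^2$. Then, with probability $\ge1-(d_1+d_2)e^{-\ell}$,
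$$\Big\|\sum_i\Xi_i\Big\|\le\sqrt{2\sigma^2\ell}+\tfrac23R\ell.\tag{1}$$

**Lemma 1.** *Let $A_v$ be fixed $d_1\times d_2$ matrices with $\|A_v\|\le\theta t$, and with $\|\sum A_vA_v^\top\|$ and $\|\sum A_v^\top A_v\|$ at most $\theta t^2$. Then $\|\sum_v(b_v-1)A_v\|\le3t$ with probability $\ge1-(d_1+d_2)e^{-\ell}$. The hypotheses hold in particular if $t\le1$, $0\preceq A_v\preceq\theta t^2I$ and $\sum A_v\preceq I$.*

*Proof.* Apply (1) with $R=\theta t/p=t/\ell$ and $\sigma^2=\theta t^2/p=t^2/\ell$. □

The main step is to show that one player has a cheap strategy that keeps $q$ near $L[x]$ against every cheap strategy of the other. The strategy may depend on unobserved data, since it is used only in the analysis. Let
$$W_u=Y_u+\theta I,\qquad \hat Y_u=\sum_vb_vX_{uv}.$$

**Lemma 2.** *With probability $\ge1-12nd\,e^{-\ell}$, we have*
$$\pm(\hat Y_u-Y_u)\preceq3\eta W_u\quad\text{for all }u,\tag{2}$$
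*and for every $x$ there is a $g$ with $\pi_T(g)\le104|x|^2$ such that, for every $f$,*
$$|q(f,g)-L[x]|\le C\eta|x|^2+4\eta\,\pi_S(f).$$

*Proof of Lemma 2.* **Step 1: deterministic estimates.** Let $H_u=W_u^{-1}Y_u$ and $\Lambda_u=I-H_u=\theta W_u^{-1}$. Informally, $H_u$ selects the directions in which $u$ alone is too influential to be sampled. These matrices are functions of $Y_u$, so they are symmetric and commute with it. Since $\sum Y_u\preceq I$,
$$\sum_uH_uW_uH_u\preceq I,\qquad \Lambda_uW_u\Lambda_u\preceq\theta I,\qquad \sum_u\Lambda_uY_u\Lambda_u\preceq I.\tag{3}$$
Also $\theta H_u\preceq\theta I$ and $\theta H_u\preceq Y_u$. Completing the square gives
$$Y_u[x-z]+\theta|z|^2=W_u[z-H_ux]+\theta H_u[x].\tag{4}$$

We use the Cauchy–Schwarz inequality in the following form, valid for $X_i\succeq0$:
$$\Big|\sum_iA_i^\top X_iz_i\Big|^2\le\Big\|\sum_iA_i^\top X_iA_i\Big\|\,\sum_iX_i[z_i].\tag{5}$$
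Because $1/k=\theta^2\eta^2$, we have $X_{uv}\preceq\theta^2\eta^2I\preceq\theta\eta^2W_u$. With (5) and (3), this yields
$$|W_u^{-1/2}X_{uv}z|^2\le\theta\eta^2X_{uv}[z],\qquad \sum_uH_uX_{uv}H_u\preceq\theta\eta^2I.\tag{6}$$
Put $R_{uv}=I-H_u-H_v=\Lambda_v-H_u$. Then (3) and (6) give
$$\sum_uX_{uv}[R_{uv}x]\le4\theta|x|^2,\qquad \sum_{u,v}X_{uv}[R_{uv}x]\le4|x|^2.\tag{7}$$

Let $N$ be the symmetric $nd\times nd$ matrix with blocks $W_u^{-1/2}X_{uv}W_v^{-1/2}$, and let $N_v$ be its $v$th block column. Then $N^2=\sum_vN_vN_v^\top$, and $\|N_v\|^2\le\theta\eta^2$ by (6). Define
$$P=N^2+36\eta^2I,\qquad \hat P=\sum_vb_vN_vN_v^\top+36\eta^2I.$$

Let $Z_v$ be the $nd\times d$ matrix whose $u$th block is $W_u^{-1/2}X_{uv}R_{uv}$. By (6) and (7),
$$\|Z_v\|\le2\theta\eta,\qquad \sum_vZ_v^\top Z_v\preceq4\theta\eta^2I.\tag{8}$$
For $w=(w_u)\in\mathbb R^{nd}$ we have
$$Z_v^\top w=\Lambda_vW_v^{1/2}N_v^\top w-\sum_uH_uX_{uv}W_u^{-1/2}w_u .$$
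Bounding the first term by (3), and the second by (5) and (6), we get
$$\sum_v|Z_v^\top w|^2\le2\theta|Nw|^2+2\theta\eta^2\sum_{u,v}X_{uv}[W_u^{-1/2}w_u]\le2\theta P[w].\tag{9}$$

**Step 2: the sample $T$.** Apply Lemma 1 to the following families, indexed by $v$.

- For each $u$, the matrices $W_u^{-1/2}X_{uv}W_u^{-1/2}$, with $t=\eta$. This gives (2), and hence $\hat Y_u\preceq4W_u$.
- The matrices $\theta H_v$, with $t=1$. This gives $\sum_vb_v\theta H_v\preceq4I$.
- The matrices $P^{-1/2}N_vN_v^\top P^{-1/2}$, with $t=1/6$. This gives $\hat P\succeq P/2$.
- The matrices $P^{-1/2}Z_v$, with $t=2$, using (8) and (9). This gives $\|P^{-1/2}Z\|\le6$ for $Z=\sum_v(b_v-1)Z_v$.

The total failure probability is at most $(5nd+3d)e^{-\ell}$. Fix a $T$ for which all these conclusions hold.

**Step 3: the strategy.** We begin with $g_v=H_vx$ and correct it by a ridge regression. This is in the spirit of calibration (Deville & Särndal, 1992) and of ridge leverage arguments for the Nyström method (Alaoui & Mahoney, 2015).

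Let $\bar H$ be the $nd\times d$ matrix with blocks $W_v^{1/2}H_v$, so $\|\bar H\|\le1$. Put $\Phi=Z-N\bar H$. Then $\|P^{-1/2}\Phi\|\le7$, and so $\|\hat P^{-1/2}\Phi\|\le10$. Define
$$\Gamma_v=N_v^\top\hat P^{-1}\Phi,\qquad B_v=H_v+W_v^{-1/2}\Gamma_v,\qquad g_v=B_vx.$$
We have $\sum_vb_v\Gamma_v^\top\Gamma_v\preceq\Phi^\top\hat P^{-1}\Phi\preceq100I$. By (4), therefore, $\pi_T(g)\le104|x|^2$. In particular $\theta\sum_vb_v|B_vx|^2\le104|x|^2$, so for every $u$,
$$\sum_vb_vB_v^\top X_{uv}B_v\preceq104\,\theta\eta^2I.\tag{10}$$

Now let
$$D_u=\sum_vb_vX_{uv}(\Lambda_u-B_v)-Y_u\Lambda_u .$$
Note that $\Lambda_u-B_v=R_{uv}-W_v^{-1/2}\Gamma_v$ and $\sum_vX_{uv}R_{uv}=Y_u\Lambda_u-\sum_vX_{uv}H_v$. Hence $W_u^{-1/2}D_u$ is the $u$th block of
$$\Phi-\sum_vb_vN_v\Gamma_v=36\eta^2\hat P^{-1}\Phi,$$
a matrix of norm at most $60\eta$. This proves the first of the two bounds
$$\sum_u|W_u^{-1/2}D_ux|^2\lesssim\eta^2|x|^2,\qquad \|W_u^{-1/2}D_u\|^2\lesssim\theta\eta^2.\tag{11}$$
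For the second, write $D_u=(\hat Y_u-Y_u)\Lambda_u-\sum_vb_vX_{uv}B_v$. Use (2) and (3) on the first term. Use (5), (10) and $\hat Y_u\preceq4W_u$ on the second.

**Step 4: the sample $S$.** Let $e_u(x)=\sum_vb_vX_{uv}[(\Lambda_u-B_v)x]$. By (3) and (10),
$$e_u(x)\le2\hat Y_u[\Lambda_ux]+208\,\theta\eta^2|x|^2\lesssim\theta|x|^2.$$
Writing $\Lambda_u-B_v=(I-B_v)-H_u$ instead gives
$$\sum_ue_u(x)\le2\pi_T(g)+2\sum_u\hat Y_u[H_ux]\lesssim|x|^2.$$
Let $Q_u$ be the symmetric matrix with $Q_u[x]=e_u(x)-Y_u[\Lambda_ux]$. Explicitly,
$$Q_u=\Lambda_uD_u-\sum_vb_vB_v^\top X_{uv}(\Lambda_u-B_v).$$
By (3), (5) and (10),
$$|Q_ux|^2\lesssim\theta|W_u^{-1/2}D_ux|^2+\theta\eta^2e_u(x).$$
Together with (11), this shows $\|Q_u\|\lesssim\theta\eta$ and $\|\sum_uQ_u^2\|\lesssim\theta\eta^2$.

None of these matrices depends on $S$. We may thus apply Lemma 1, with $a$ in place of $b$, to the $Q_u$ with $t=C\eta$, and to the $D_u^\top W_u^{-1}D_u/(C\eta^2)$ with $t=1$. Except with probability $4de^{-\ell}$, for all $x$,
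$$\Big\|\sum_u(a_u-1)Q_u\Big\|\lesssim\eta,\qquad \sum_ua_u|W_u^{-1/2}D_ux|^2\lesssim\eta^2|x|^2.\tag{12}$$
The failure probabilities sum to at most $(5nd+7d)e^{-\ell}\le12nd\,e^{-\ell}$.

**Step 5: the payoff.** Define $\psi_u(z)=\sum_vb_vX_{uv}[x-z-g_v]-Y_u[x-z]$. Directly from the definition of $q$,
$$q(f,g)-L[x]=\sum_u\psi_u(0)-\sum_ua_u\psi_u(f_u).$$
Expanding around $H_ux$ gives $\psi_u(H_ux+z)=Q_u[x]-2z^\top D_ux+(\hat Y_u-Y_u)[z]$. So by (2),
$$|\psi_u(H_ux+z)-Q_u[x]|\le\eta^{-1}|W_u^{-1/2}D_ux|^2+4\eta W_u[z].$$
Use this with $z=-H_ux$ and with $z=f_u-H_ux$. By (3) and (4),
$$|q(f,g)-L[x]|\le\Big|\sum_u(a_u-1)Q_u[x]\Big|+\frac1\eta\sum_u(1+a_u)|W_u^{-1/2}D_ux|^2+4\eta|x|^2+4\eta\,\pi_S(f).$$
The lemma now follows from (11) and (12). □

*Proof of Theorem 4.* Assume the conclusions of Lemma 2, and also those of the same lemma with $S$ and $T$ exchanged. These events do not involve $M'$.

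By (2), the part of the objective that is quadratic in $f$ is at least $2\eta\sum_ua_uW_u[f_u]$. So the objective is strictly convex in $f$, and likewise strictly concave in $g$. Its unique saddle point solves a linear system and is linear in $x$. Hence $\hat L$ is a quadratic form.

We have $\pi_S\le\pi'_S$ and $\pi'_T\le4\pi_T$. If the maximizer plays the $g$ of Lemma 2, then for every $f$ the objective is at least
$$L[x]-C\eta|x|^2-4\eta\,\pi_S(f)+5\eta\,\pi_S(f)-20\eta\,\pi_T(g)\ge L[x]-C_0\eta|x|^2.$$
Symmetrically, the minimizer has an $f$ that holds the objective to at most $L[x]+C_0\eta|x|^2$ for every $g$. □

## 5 From Matrices to Completions

We now remove the need for $M'$ and turn the estimate into a graph. For use in Theorem 2, we allow a known auxiliary graph $F$ to lower the resistances.

**Lemma 3.** *Let $F$ be a fixed, known weighted graph, and let $M=L_G+L_F$. Suppose that $M[x]\ge|x|^2/n^2$ for $x\perp\mathbf 1$, and that every edge of $G$ has effective resistance at most $1/k$ in $G+F$. From two independent $p$-samples with $p\ge C\ln(n/\delta)/(\epsilon\sqrt k)$, one can compute in polynomial time a simple graph $\hat G$ such that, with probability $\ge1-\delta$,*
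$$\pm(L_{\hat G}-L_G)\preceq\epsilon M .$$
*Moreover, $\hat G$ can be required to agree with $G$ on any set of observed pairs.*

*Proof of Lemma 3.* Let $X_{uv}[x]=\frac12(x_u-x_v)^2$ if $uv\in E$, and $X_{uv}=0$ otherwise, so that $L=L_G$. Take $\ell$ to be a large constant multiple of $\ln(n/\delta)$, and put $\gamma=C_0\eta$. By the choice of $C$, we may assume that $\eta$ is a sufficiently small multiple of $\epsilon$. In particular $\eta\le1$ and $\gamma\le1/4$.

For $0\le j\le J=\lceil3\log_2n\rceil$, let $\lambda_j=n2^{-j}$ and $M_j=M+\lambda_jI$. These matrices are deterministic. By a union bound, with probability $\ge1-\delta/2$ the conclusion of Theorem 4 holds for all of them, with the same two samples.

Since $L_G\preceq nI$, the known matrix $M_0'=L_F+2nI$ satisfies $M_0\preceq M'_0\preceq4M_0$. Given $M_j\preceq M_j'\preceq4M_j$, Figure 1 returns $\hat L_j$ with $\pm(\hat L_j-L_G)\preceq\gamma M_j$. Then
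$$M'_{j+1}=\tfrac32(\hat L_j+L_F+\lambda_jI)$$
lies between $M_j$ and $2M_j$, and hence between $M_{j+1}$ and $4M_{j+1}$. We can therefore continue until we obtain $\hat L=\hat L_J$.

From now on restrict all forms to $\mathbf 1^\perp$, which loses nothing for Laplacians. There $M_J\preceq2M$, so $\pm(\hat L-L_G)\preceq2\gamma M$. The known form $\hat M=2(\hat L+L_F)$ thus satisfies $M\preceq\hat M\preceq3M$.

Call a pair $uv$ *admissible* if $(x_u-x_v)^2\le\hat M[x]/k$ for all $x$. Every edge of $G$ is admissible. Consider weights $w_{uv}\in[0,1]$ that vanish on inadmissible pairs and agree with $G$ on the prescribed pairs. Over this box, minimize the convex function
$$\|\hat M^{-1/2}(L_w-\hat L)\hat M^{-1/2}\|$$
to additive accuracy $\gamma$. Its value at $G$ is at most $2\gamma$, so the solution satisfies $\pm(L_w-L_G)\preceq5\gamma\hat M$. In particular $L_w\preceq3\hat M$.

Finally, include each pair in $\hat G$ independently with probability $w_{uv}$. This preserves the prescribed pairs. After normalizing by $\hat M$, inequality (1) applies with $R=1/k$ and $\sigma^2=3/k$. With probability $\ge1-\delta/2$, the rounding error is at most $\sqrt{6\ell/k}+\ell/k\lesssim\eta$. The total error is at most $C\eta M\preceq\epsilon M$. □

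*Proof of Theorem 1.* For $x\perp\mathbf 1$, some pair has $(x_u-x_v)^2\ge|x|^2/n$. A path joining that pair shows $L_G[x]\ge|x|^2/n^2$. Apply Lemma 3 with $F$ empty, $p=m/(4n)$ and confidence parameter $\delta/2$, prescribing all observed pairs. Since $k\le n$, the simulation of the samples fails with probability at most $e^{-m/6}\le\delta/2$. □

A $k$-edge-connected graph may contain edges of large resistance. The following lemma, proved in Appendix A, lowers all resistances at little cost to the cuts.

**Lemma 4.** *Let $\tilde G$ be a weighted graph with $c_{\tilde G}\ge k$, and let $k'=k/(8\lceil\log_2n\rceil^2)$. One can construct in polynomial time a weighted graph $F$ with $c_F\le c_{\tilde G}$ in which every pair has effective resistance at most $1/k'$.*

*Proof of Theorem 2.* The condition on $m$ forces $k'\ge1$. Let $K_n$ be the complete graph, and put $G_j=G+2^{-j}K_n$ for $0\le j\le J=\lceil2\log_2n\rceil$. The learner maintains a weighted graph $\tilde G_j$ with
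$$c_{G_j}\le c_{\tilde G_j}\le4c_{G_j},\tag{13}$$
starting from $\tilde G_0=2K_n$.

In round $j$ it computes a minimum cut of $\tilde G_j$. If the value is less than $k$, it outputs that cut and stops. This output is correct by (13).

Otherwise it builds $F$ from $\tilde G_j$ by Lemma 4. For $x\perp\mathbf 1$ we have $L_F[x]\ge\max_{u,v}(x_u-x_v)^2\ge|x|^2/n$. So Lemma 3 applies with $k'$ in place of $k$, whatever $G$ is. The learner runs it on two fresh samples, with accuracy $\epsilon_j$ and confidence parameter $\delta/(2J+2)$. The result $\hat G_j$ satisfies
$$|c_{\hat G_j}-c_G|\le\epsilon_j(c_G+c_F)\le5\epsilon_jc_{G_j}.\tag{14}$$

For $j<J$, take $\epsilon_j=1/15$ and prescribe no pairs, so that $\hat G_j$ is independent of all later samples. Put $\tilde G_{j+1}=\frac32(\hat G_j+2^{-j}K_n)$. Its cuts lie between $c_{G_j}$ and $2c_{G_j}$, which gives (13) for $j+1$.

For $j=J$, take $\epsilon_J=\epsilon/10$, prescribe all observed pairs, and output $\hat G_J$. In this round $k\le c_{\tilde G_J}\le4c_G+1$. Since $k>1$, we get $c_G\ge1$ and hence $c_{G_J}\le2c_G$. Now (14) gives the claimed accuracy.

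The sampling rates sum to at most $C\ln n\ln(n/\delta)(\ln n+1/\epsilon)/\sqrt k$. This is at most $m/(2n)$ when the constant in the theorem is large enough. The rounds fail with total probability at most $\delta/2$, and so does the simulation. □

## 6 Conclusions

Corollary 1 of Hanneke and Xing (2009) bounds the mistakes of a consistent hypothesis by a multiple of $(n/m)^2$, with a coefficient quadratic in its description length under the prior. The same scale governs completion without a prior. Once the minimum cut exceeds $(n/m)^2$ by a polylogarithmic factor, the surveys determine all cuts approximately, even when they determine no unobserved pair. Below that scale, an unsurveyed complete bipartite subgraph can change a cut by a constant factor.

Two logarithmic gaps remain. Theorem 1 pays the product of $\ln n$ and $1/\epsilon$, while Theorem 3 forces only their maximum. Theorem 2 pays further logarithms for the auxiliary graph and the fresh samples, and we do not know whether these are necessary. The lower bound also concerns the worst case, and particular graphs may need far fewer surveys.

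## A Proof of Lemma 4

*Proof.* We use the tree packing theorem (Nash-Williams, 1961; Tutte, 1961) in its fractional form. Since $c_{\tilde G}\ge k$, there are spanning trees $\tau$ with weights $\lambda_\tau\ge0$ summing to $k/2$, such that the total weight of the trees using any edge is at most its weight in $\tilde G$. Such a packing can be found in polynomial time (Gabow & Manu, 1998).

Let $h=\lceil\log_2n\rceil$. List the vertices of a tree $\tau$ in depth-first order as $v_0,\dots,v_{n-1}$. Let $\tau^+$ be the sum, over $0\le s<h$, of the paths $v_0,v_{2^s},v_{2\cdot2^s},\dots$. Each path is a subsequence of a tour that traverses every edge of $\tau$ twice. Hence $c_{\tau^+}\le2h\,c_\tau$.

Clearing the lowest nonzero binary digit of an index is a single step in $\tau^+$. So every vertex is within $h$ steps of $v_0$, and $(x_u-x_v)^2\le2h\,L_{\tau^+}[x]$ for all $u,v$.

The graph $F=\frac1{2h}\sum_\tau\lambda_\tau\tau^+$ therefore satisfies $c_F\le\sum_\tau\lambda_\tau c_\tau\le c_{\tilde G}$ and $L_F[x]\ge\frac{k}{8h^2}(x_u-x_v)^2$. □

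## B Proof of Theorem 3

*Proof.* We use a chain of cliques joined by matchings, as in lower bounds for connectivity under vertex sampling (Censor-Hillel et al., 2014). Let $t=\lfloor n/(6k)\rfloor$. Partition $V$ into cliques $V_1,\dots,V_{2t}$ of size at least $3k$, and join consecutive cliques by a matching of $3k$ edges.

A pair within a clique has resistance at most $2/(3k)$. A pair in consecutive cliques is joined by $3k$ edge-disjoint paths of length at most 3, so it has resistance at most $1/k$. Thus the resistance condition holds, and it continues to hold when edges are added between consecutive cliques.

Choose positive integers $r,w$ with $rw\le\sqrt k$. For each $i\le t$, choose $r$ disjoint blocks of $w$ vertices in $V_{2i-1}$ and $r$ such blocks in $V_{2i}$, with no matching edge between them. For each of the $r^2$ pairs of opposite blocks, add all $w^2$ edges or none, according to an independent fair coin. A coin is unobserved if neither of its blocks contains a surveyed vertex. Given the surveys, the unobserved coins remain independent and fair.

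The cut $U_i=V_1\cup\dots\cup V_{2i-1}$ has size $3k$ plus $w^2$ times its number of heads. This is at most $4k$, so a successful learner must estimate it to within $4\epsilon k$. It suffices to show failure with probability at least $1/4$ for this random graph. Put $p=m/n$ and $c=2^{-11}$. At least one of the following two cases applies.

**Case 1: $p\le c\min\{1,1/(\epsilon\sqrt k)\}$.** Take $w=\lceil128\epsilon\sqrt k\rceil\le\sqrt k$ and $r=\lfloor\sqrt k/w\rfloor\ge\sqrt k/(2w)$. A given block contains a surveyed vertex with probability at most $pw\le129c$. By Markov's inequality, with probability at least $1-4pw\ge1/2$, at least half the blocks on each side of $U_1$ are untouched.

In that event at least $r^2/4$ of its coins are unobserved. Their sum takes any given value with probability at most $\min\{1/2,\,2/r\}$. The learner must locate this sum in an interval of length $\Delta=8\epsilon k/w^2$. If $\Delta<1$, it succeeds with probability at most $1/2$. Otherwise the interval contains at most $2\Delta$ integers, and it succeeds with probability at most $4\Delta/r\le64\epsilon\sqrt k/w\le1/2$.

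**Case 2: $p\le c\min\{1,\ln(n/k)/\sqrt k\}$.** Take $r=1$ and $w=\lfloor\sqrt k\rfloor$, so that $w^2\ge k/4>8\epsilon k$. The learner must then determine each of the $t$ coins. A given coin is unobserved with probability
$$\prod_{j=0}^{2w-1}\Big(1-\frac m{n-j}\Big)\ge(1-2p)^{2w}\ge e^{-8pw}\ge(n/k)^{-8c}.$$
The number of unobserved coins therefore has mean $\mu\ge(n/k)^{1-8c}/12\ge1$.

The events that a uniform $m$-set misses two disjoint sets are negatively correlated, so the second moment of this number is at most $\mu^2+\mu$. Hence some coin is unobserved with probability at least $\mu^2/(\mu^2+\mu)\ge1/2$. In that event the learner fails with probability at least $1/2$. □
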